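# Tied Items in Fisher Market and First-Price Pacing Equilibria Form a Random Spanning Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite linear Fisher market (LFM) or first-price pacing equilibrium (FPPE), a few items are tied between buyers and must be split. We determine the limit distribution of these ties. As the number of items grows, the graph recording who shares an item with whom converges to a random spanning forest. Its edge weights are the rescaled off-diagonal entries of the Eisenberg–Gale Hessian, and the split proportions become independent and uniform. For example, an LFM with $n$ equal budgets and i.i.d. uniform values splits no item with limiting probability $(n+1)^{-(n-1)}$. The multinomial bootstrap reproduces the forest law given the set of unpaced buyers, even when degenerate buyers make it inconsistent. Averaging over bootstrap forests gives a consistent, positive semidefinite estimate of the inverse Hessian that has no stepsize.

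## 1 Introduction

Statistical inference for LFM and FPPE treats an observed market as a sample of $t$ items from a limit market (Liao, Gao & Kroer, 2023; Liao & Kroer, 2023; 2024b). Liao & Kroer (2024a) found the limit distribution of the pacing multipliers in a general FPPE and showed that the multinomial bootstrap can fail. They also designed valid replacements, most of which need a finite-difference estimate of the Hessian of the Eisenberg–Gale (EG) objective.

A footnote of that paper warns that a finite equilibrium may contain ties, at which the sample objective has no gradient. The limit market has no ties. It is natural to ask whether ties disappear as the sample grows and, if they do not, who ties with whom. The question also matters in fair division, since the tied items are the ones that get split. Generic ties are known to form a forest, so at most $n-1$ items are split (Orlin, 2010; Sandomirskiy & Segal-Halevi, 2022). We know of no result on the distribution of this forest.

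We make three contributions.

**We find the limit law of the ties.** It is the random spanning forest of the matrix-forest theorem, and its normalizing constant is a minor of the rescaled Hessian. The result covers LFM and FPPE, including degenerate buyers, and holds jointly with the limit of the multipliers.

**We show that the ordinary bootstrap samples from this law.** With degenerate buyers it can misjudge who is unpaced. Given the unpaced set, its ties still have the right distribution.

**We estimate the Hessian from ties.** The estimator averages the connected components of bootstrap tie graphs. It can replace the finite-difference estimator in the procedures of Liao & Kroer (2024a).

| Market | Limit of the tie graph | Bootstrap of the tie graph | Hessian from ties |
|---|---|---|---|
| LFM | random forest (Thm 1) | consistent (Thm 3) | consistent (Thm 4) |
| FPPE, no degenerate buyers | forest with fixed roots (Thm 2) | consistent (Thm 3) | consistent (Thm 4) |
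| general FPPE | forest with random roots (Thm 2) | correct given the roots (Thm 3) | consistent (Thm 4) |

**Notations.** We write $P_t$ for the empirical measure of the items, $P_t^b$ for a multinomial resample, and $\mathbb P^*$ for probability given the data. For a set $C$ of buyers, $1_C$ is its indicator vector and $b(C)=\sum_{i\in C}b_i$. Unit vectors are $e_i$, and $|\Lambda|$ is the Lebesgue measure of a Borel set $\Lambda$. The number of buyers $n\ge2$ is fixed and $t\to\infty$.

Related work is discussed in App A.1.

## 2 Review of Fisher Market and FPPE

### 2.1 The Eisenberg–Gale Program

Buyer $i$ has budget $b_i>0$. We identify an item with its value vector $v\in[0,\bar v]^n$, which has law $P$ with $\mathbb E v_i>0$. At multipliers $\beta$, buyer $i$ bids $\beta_iv_i$ and the price is $f(v,\beta)=\max_i\beta_iv_i$. For a supply measure $\mu$, let

$$H_\mu(\beta)=\int f(v,\beta)\,d\mu(v)-\sum_i b_i\log\beta_i .$$

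The equilibrium multipliers minimize $H_\mu$ over $(0,\infty)^n$ in LFM and over $(0,1]^n$ in FPPE (Conitzer et al., 2022; Gao & Kroer, 2023). The *unpaced set* is $R=\{i:\beta_i=1\}$ in FPPE, and $R=\emptyset$ in LFM.

A feasible $\beta$ is the minimizer exactly when the items can be allocated to highest bidders so that the utilities $u_i$ satisfy

$$\delta_i:=b_i/\beta_i-u_i=0\quad(i\notin R),\qquad \delta_i\ge0\quad(i\in R).\tag{1}$$

The vector $\delta$ is the leftover budget.

The limit market has $\mu=P$, objective $H$ and equilibrium $(\beta^*,\delta^*)$. The observed market has $\mu=P_t$ and equilibrium $(\beta^\gamma,\delta^\gamma,R^\gamma)$. In FPPE, the set $I_==\{i:\beta_i^*=1\}$ consists of the buyers $I_{=>}$ with $\delta_i^*>0$ and the *degenerate* buyers $I_{==}$ with $\delta^*_i=0$. In LFM we take these three sets to be empty.

### 2.2 Ties

The items of a finite market are the atoms of $\mu$, so repeated copies in a resample count as one item with a larger supply. An item is *tied between $i$ and $j$* if its price is positive and both are highest bidders. The *tie graph* $T$ on $[n]$ has an edge $ij$ whenever some item is tied between $i$ and $j$ at equilibrium.

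An *$R$-forest* is a forest on $[n]$ with at most one vertex of $R$ in each component. A component is *rooted* if it meets $R$, and *free* otherwise.

We call an equilibrium *simple* if $T$ is an $R$-forest, each edge comes from a single item, and both endpoints receive a positive share of that item. For an edge $e=ij$ with $i<j$, let $\lambda_e\in(0,1)$ be the share of buyer $i$. Removing leaves one at a time shows that (1) determines these shares.

### 2.3 Smoothness Assumptions

Two assumptions hold throughout.

**Assumption 1 (SMO).** $H$ is twice continuously differentiable near $\beta^*$.

**Assumption 2 (NS).** For each $i$, the law of $v_i$ on the items that $i$ wins at $\beta^*$ has a nonzero absolutely continuous part.

SMO is the standing assumption of Liao & Kroer (2024a), and NS is our addition. NS holds if each $v_i$ has a density and each buyer wins something. No joint density is needed.

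Let $\mathcal H=\nabla^2H(\beta^*)$ and $D=\operatorname{Diag}(b)$, and put

$$K=\operatorname{Diag}(\beta^*)\,\mathcal H\operatorname{Diag}(\beta^*),\qquad w_{ij}=-K_{ij}\quad(i\neq j).$$

The number $w_{ij}\ge0$ is the rate at which the spending of buyer $i$ falls as $\log\beta_j$ rises. Since $f$ is homogeneous of degree one in $\beta$, the rows of $L=K-D$ sum to zero. So $L$ is the graph Laplacian with edge weights $w_{ij}$.

Let $G\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{Cov}\nabla_\beta f(v,\beta^*)$, and define

$$\Gamma(\xi)=\arg\min\big\{\xi^\top x+\tfrac12x^\top\mathcal Hx:\ x_i=0\text{ on }I_{=>},\ x_i\le0\text{ on }I_{==}\big\}.$$

It is known that $\sqrt t(\beta^\gamma-\beta^*)\overset d\to\Gamma(G)$ (Liao & Kroer, 2024a, building on Shapiro, 1989). We study the part of the equilibrium that this limit does not describe.

> *What is the limit law of the observed ties $(T^\gamma,\lambda^\gamma)$, and does the bootstrap reproduce it?*

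## 3 Ties in Fisher Market Equilibrium

**Definition 1 (Forest law).** For $R\subseteq[n]$ and $S=[n]\setminus R$, give each $R$-forest $F$ the probability

$$\pi_R(F)=\frac1{\det K_{SS}}\ \prod_{ij\in F}w_{ij}\prod_{C\text{ free}}b(C).\tag{2}$$

Let $\Pi_R$ be the law of $(F,\lambda)$ when $F\sim\pi_R$ and $\lambda$ is uniform on $(0,1)^F$.

The probabilities (2) sum to one by the matrix-tree theorem (App A.2).

**Theorem 1.** *The observed LFM equilibrium is simple with probability tending to one, and*

$$\big(\sqrt t(\beta^\gamma-\beta^*),\,T^\gamma,\,\lambda^\gamma\big)\overset d\to\big(-\mathcal H^{-1}G,\,T,\,\lambda\big),$$

*where $(T,\lambda)\sim\Pi_\emptyset$ is independent of $G$.* Proof in App B.4.

In particular, the equilibrium allocation is integral with limiting probability $\det D/\det K$. This probability is always positive. It equals one only when every $w_{ij}$ is zero.

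**Example 1 (Cayley's formula).** Suppose the values are i.i.d. uniform on $[0,1]$ and the budgets are equal. Then each $w_{ij}$ equals the common budget (App A.3), and

$$\pi_\emptyset(F)=\frac{\prod_C|C|}{(n+1)^{n-1}} .$$

This is a uniformly random labelled tree on $\{0,1,\dots,n\}$ with vertex $0$ deleted. The number of split items is asymptotically $\mathrm{Binomial}(n-1,\frac n{n+1})$, by Corollary 1 below. Three buyers split zero, one or two items with limiting probabilities $\frac1{16}$, $\frac6{16}$ and $\frac9{16}$.

The usual quadratic expansion at scale $t^{-1/2}$ cannot prove Theorem 1, because a single item can change the tie graph. We instead add a random linear term of size $t^{-2/3}$ to the objective. For fixed data, the linear terms that produce a given forest form cells whose volumes we can compute. We then show that the added term changes the law of the equilibrium by only $o(1)$ in total variation.

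## 4 Ties in FPPE

### 4.1 The Limit Distribution

In FPPE the unpaced buyers act as roots. Degenerate buyers make the root set random in the limit. Put $\mathcal R(\xi)=\{i\in I_=:\Gamma(\xi)_i=0\}$.

**Theorem 2.** *The observed FPPE is simple with probability tending to one, and*

$$\big(\sqrt t(\beta^\gamma-\beta^*),\,R^\gamma,\,T^\gamma,\,\lambda^\gamma\big)\overset d\to\big(\Gamma(G),\,\mathcal R(G),\,T,\,\lambda\big),$$

*where the conditional law of $(T,\lambda)$ given $G$ is $\Pi_{\mathcal R(G)}$.* Proof in App B.4.

The ties also determine how a finite market responds to its budgets. For a graph $F$, define

$$J_R(F)=\sum_{C\text{ free}}\frac{1_C1_C^\top}{b(C)} .$$

Let $K_S^\dagger$ be $(K_{SS})^{-1}$ padded with zeros to size $n\times n$.

**Corollary 1.** *Consider an LFM, or an FPPE without degenerate buyers, and let $S=[n]\setminus I_=$.*

1. *The number of split items converges in distribution to a sum of independent Bernoulli variables with means $1-1/\kappa_k$, where the $\kappa_k$ are the eigenvalues of $D_{SS}^{-1}K_{SS}$.*
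2. *Buyers $i$ and $j$ share an item with limiting probability $w_{ij}(e_i-e_j)^\top K_S^\dagger(e_i-e_j)$.*
3. *With probability tending to one, $\partial\log\beta^\gamma/\partial b=J_{R^\gamma}(T^\gamma)$. Moreover,*
$$\mathbb E\,J_{R^\gamma}(T^\gamma)\to K_S^\dagger=\partial\log\beta^*/\partial b .$$

Proof in App B.5.

So the budget sensitivity of the observed market stays random however large the market is, provided some $w_{ij}$ with $i\in S$ is positive. Its limiting mean is nevertheless correct. Averaging it over independent markets estimates the Hessian block that appears in the normal limit of $\beta^\gamma$, and this uses no losing bids.

### 4.2 The Multinomial Bootstrap

Let $R^b$ and $T^b$ be the unpaced set and tie graph of the resampled market $P_t^b$.

**Theorem 3.** *In LFM and in FPPE, for every $R$ and every $R$-forest $F$,*

$$\mathbb P^*(R^b=R,\ T^b=F)-\pi_R(F)\,\mathbb P^*(R^b=R)\overset p\to0 .$$

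*If there are no degenerate buyers, the conditional law of $T^b$ therefore converges in probability to the limit law of $T^\gamma$.* Proof in App B.4.

Resampling changes the fine structure of the market, since it deletes some items and duplicates others. The forest law survives because the volume of each cell is proportional to the supply of each of its tied items.

**Example 2 (A degenerate buyer).** Take two buyers with i.i.d. uniform values, $b_1=1/3$ and $b_2>1/3$. Buyer 1 is degenerate. She is paced with limiting probability $1/2$, and when paced she shares an item with limiting probability $1/2$. So the probability of a split tends to $1/4$. Its bootstrap estimate converges in distribution to a uniform variable on $(0,\frac12)$ (App A.3). The condition in the last sentence of Theorem 3 therefore cannot be dropped.

### 4.3 Estimating the Hessian from Ties

To remove the random roots, we resample the Lagrangian. An *uncapped replicate* solves

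$$\min_{\beta\in(0,\infty)^n}\ H_{P_t^b}(\beta)+(\delta^\gamma)^\top\beta .\tag{3}$$

This is an LFM in which buyer $i$ has one extra item, worth her observed leftover budget, that nobody else values. If the observed market is an LFM, then $\delta^\gamma=0$ and (3) is the ordinary bootstrap.

Given the tie graphs $T^1,\dots,T^B$ of $B$ uncapped replicates with independent resampling, set

$$\hat{\mathcal M}_B=\operatorname{Diag}(\beta^\gamma)\Big(\frac1B\sum_{a=1}^BJ_\emptyset(T^a)\Big)\operatorname{Diag}(\beta^\gamma).$$

**Theorem 4.** *The following hold in LFM and in FPPE, with or without degenerate buyers.*

1. *If $B\to\infty$ at any rate as $t\to\infty$, then $\hat{\mathcal M}_B\overset p\to\mathcal H^{-1}$.*
2. *Let $\kappa$ be the largest eigenvalue of $D^{-1}K$. For fixed $B$ and $0<\varepsilon<1$,*
$$\limsup_{t\to\infty}\ \mathbb P\Big(\big\|\mathcal H^{1/2}\hat{\mathcal M}_B\mathcal H^{1/2}-I\big\|_{\rm op}\ge\varepsilon\Big)\le2n\exp\Big(-\frac{\varepsilon^2B}{3\kappa}\Big).$$

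Proof in App B.6.

Thus $\hat{\mathcal M}_B^{-1}$ is a consistent Hessian estimate, as Theorems 3, 4 and 6 of Liao & Kroer (2024a) require. It involves no differencing stepsize.

Gershgorin's theorem gives $\kappa\le1+2\max_iL_{ii}/b_i$, and $L_{ii}/b_i$ is at most the elasticity of buyer $i$'s utility with respect to her own multiplier. When these elasticities are bounded, order $\varepsilon^{-2}\log n$ replicates estimate the whole matrix to relative error $\varepsilon$ in the limit $t\to\infty$. By comparison, the sample covariance of bootstrapped multipliers is singular until $B>n$.

## 5 Future Directions

Our results hold for fixed $n$ and give no rate in $t$. In particular, we do not claim that $\hat{\mathcal M}_B$ converges faster than a well-tuned finite difference, and we have run no experiments. It would be useful to know how many items per buyer the forest law needs. We also do not know whether SMO alone implies Theorem 1.

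## A Omitted Main Text

### A.1 Related Work

**Ties in markets.** Orlin (2010) uses the forest structure of generic equilibria in algorithms. Sandomirskiy & Segal-Halevi (2022) minimize the number of shared items, and Barman & Krishnamurthy (2019) find nearby budgets with an integral equilibrium. Their theorems are deterministic. The Laplacian form of the Hessian is familiar from semidiscrete transport (Kitagawa et al., 2019).

**Optimal bases of random programs.** The closest precedent we know is Knight (2008), who finds the limit law of the covariates in the basic solution of a quantile regression. Summing a Jacobian over possible bases goes back at least to Koenker & Bassett (1978). Matrix-tree factors also arise from changes of variables in random assignment problems (Mordant, 2026; Wu, 2026). Our cell computation belongs to this family. We integrate over an auxiliary linear term with the data held fixed, which lets us treat resampled markets, whose supply has no density.

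**Random forests.** The law (2) and its identities are classical (Chaiken, 1982; Wilson, 1996; Chebotarev & Shamis, 1997; Avena & Gaudillière, 2018). Pilavcı et al. (2020) average over the components of simulated forests to apply $(D+L)^{-1}$ for a known graph, and Kyng & Song (2018) apply matrix concentration to random trees. Our estimator uses the same component average. Here the graph is unknown, and the market itself generates the forests.

### A.2 Forest Identities

We use the all-minors matrix-tree theorem (Chaiken, 1982). Let $\mathcal L$ be the Laplacian of a weighted graph, let $R'$ be a nonempty set of vertices, and let $S$ be its complement. Then $\det\mathcal L_{SS}$ is the total weight of the spanning forests with exactly one vertex of $R'$ in each tree. The $(i,j)$ entry of the adjugate of $\mathcal L_{SS}$ is the total weight of such forests for $R'\cup\{j\}$ in which $i$ lies in the tree of $j$.

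Add to $[n]$ a vertex $0$, joined to each $i$ with weight $b_i$, and take $R'=R\cup\{0\}$. Then $\mathcal L_{SS}=K_{SS}$. Deleting vertex $0$ from a spanning forest leaves an $R$-forest, and the ways of attaching a free component $C$ to $0$ have total weight $b(C)$. Hence (2) sums to one.

In the adjugate formula, the component containing $i$ and $j$ is free and unattached, so it loses its factor $b(C)$. This gives

$$\sum_F\pi_R(F)\,J_R(F)=K_S^\dagger .\tag{4}$$

### A.3 Uniform Values

Let the values be i.i.d. uniform on $[0,1]$, and put $\Phi(p)=\prod_k\min(1,p/\beta_k)$. Buyer $i$ spends $s_i=\int_0^{\beta_i}\Phi(p)\,dp$. Differentiating,

$$\beta_j\partial_js_i=-\min(s_i,s_j)\quad(j\ne i),\qquad\beta_i\partial_is_i=\beta_i\Phi(\beta_i)-s_i .$$

These are continuous, so SMO holds, and NS is clear. We obtain $w_{ij}=\min(s_i,s_j)$. In LFM we have $s=b$, which gives Example 1.

There is a closed form for arbitrary budgets. For $I_{=>}\subseteq R\subseteq I_=$, the probability that no item is split is

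$$\pi_R(\emptyset)=\frac{n+1}{|R|+1}\prod_{i\in S}\Big(|R|+1+\sum_{j\in S}\min(1,b_j/b_i)\Big)^{-1}.\tag{5}$$

The factorization is of the kind known for threshold graphs (Martin & Reiner, 2003). To prove it, note that spending is ordered like the multipliers, so we may assume $s_1\le\dots\le s_n$ and $S=\{1,\dots,m\}$. Put $N=n+1$ and $s_N=s_n$. Since $s_i=b_i$ on $S$, the matrix $K_{SS}$ is the $S$-block of the Laplacian on $[N]$ with weights $\min(s_i,s_j)$.

That Laplacian is the integral over $y>0$ of the Laplacian of the complete graph on $\{j:s_j>y\}$. It therefore has the orthogonal eigenvectors $\chi_i=e_i-(N-i)^{-1}\sum_{j>i}e_j$ for $i<N$, with eigenvalues $\theta_i=\sum_{j\le N}\min(s_i,s_j)$. On $S$, the vectors $\chi_1,\dots,\chi_m$ form a unit triangular matrix and the others vanish. Thus

$$\det K_{SS}=\prod_{i\le m}\frac{\theta_i}{\|\chi_i\|^2}=\frac{N-m}{N}\prod_{i\le m}\theta_i,$$

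which gives (5).

In Example 2, $\beta^*=(1,1)$ and $s=(\frac13,\frac13)$. Buyer 1 is outside $\mathcal R(\xi)$ exactly when $\xi_1>0$, and (5) gives $\pi_{\{2\}}(\emptyset)=\frac12$. Let $G'$ be an independent copy of $G$. Then $U=\mathbb P(G_1+G_1'>0\mid G)$ is uniform on $(0,1)$. By Proposition 2 below, the $B$-th moment of $\mathbb P^*(T^b\neq\emptyset)$ tends to $\mathbb E(U/2)^B$ for every $B$. The method of moments gives the stated limit.

## B Proofs

Fix a small $\rho>0$ and define

$$\mathcal U=\{\beta:\|\log\beta-\log\beta^*\|_\infty<\rho\},\qquad\Theta_i=\{v:\beta_i^*v_i>e^{2\rho}\beta_k^*v_k\text{ for all }k\ne i\}.$$

On $\Theta_i$, buyer $i$ is the sole highest bidder for every $\beta\in\mathcal U$.

We choose $\rho$ so that $H$ is $C^2$ on $\mathcal U$. Comparing left and right derivatives of $H$ then shows that, at each fixed $\beta\in\mathcal U$, the tied items form a $P$-null set. As $\rho\downarrow0$, the set $\Theta_i$ increases to the winning set of buyer $i$, up to a null set. By NS we may thus also assume that the law of $v_i$ on $\Theta_i$ has a nonzero absolutely continuous part.

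We use the following fact from Rockafellar (1970, Thms 10.8 and 24.5).

**(C)** If convex functions converge on a dense set to a quadratic, then they converge locally uniformly, and their subgradients converge locally uniformly to its gradient.

Passing to subsequences gives the same statement for convergence in probability.

### B.1 The Forest Law for a Tilted Deterministic Market

For a finite market $\mu$, a number $r>0$ and $X\in\mathbb R^n$, the *tilted market* has objective

$$H_\mu(\beta)+r\sum_iX_i\beta_i/\beta_i^* .$$

This function is strictly convex. Its optimality conditions are (1) with $u_i+rX_i/\beta_i^*$ in place of $u_i$. We mark the quantities of the tilted market with a tilde.

A *closed chain* consists of distinct items $v^1,\dots,v^m$ with $m\ge1$, buyers $i_0,\dots,i_m$, and a point $\beta\in\mathcal U$ with $\beta_{i_0}=\beta_{i_m}$, such that each $v^l$ is tied between $i_{l-1}\ne i_l$ at $\beta$. A cycle of tied items is a closed chain, and so is a path of tied items between two unpaced buyers.

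**Proposition 1.** *Let $\mu_t$ be deterministic finite markets with multipliers $\beta_t\to\beta^*$, leftovers $\delta_t$ and a common unpaced set $R$. Let $r=r_t\to0$, and write*

$$\beta_t(h)=(\beta_{t,i}e^{rh_i})_i,\qquad\Psi_t(h)=\int f(v,\beta_t(h))\,d\mu_t(v).$$

*Assume that:*

- *(a) $\mu_t$ has no closed chain;*
- *(b) if the markets are FPPEs, then $r^{-1}\min_i\max(1-\beta_{t,i},\delta_{t,i})\to\infty$;*
- *(c) for all $h,h'$ we have $r^{-2}[\Psi_t(h+h')+\Psi_t(h-h')-2\Psi_t(h)]\to h'^\top Ah'$, where $A$ agrees with $K$ except possibly in the diagonal entries indexed by $R$.*

*Let $X\sim\mathcal N(0,I_n)$. With probability tending to one, the tilted market has a simple equilibrium with $\tilde R=R$. Moreover $\tilde\beta-\beta_t=O_p(r)$, and the law of $(\tilde T,\tilde\lambda)$ converges to $\Pi_R$ in total variation.*

*Proof.* Let $S=[n]\setminus R$.

*Step 1. Spending is asymptotically linear.* Let $s$ be the spending vector of any allocation to highest bidders at $\beta_t(h)$. Then $rs\in\partial\Psi_t(h)$, because

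$$\Psi_t(h+h')\ge\sum_is_ie^{rh_i'}\ge\Psi_t(h)+rs^\top h'.$$

Let $s_t$ be the equilibrium spending and put $\psi_t(h)=r^{-2}[\Psi_t(h)-\Psi_t(0)-rs_t^\top h]$. This function is convex and nonnegative. By (c), $\psi_t(h)+\psi_t(-h)$ is bounded in $t$ for each $h$. So every subsequence has a further subsequence converging locally uniformly to some $\psi$ (Rockafellar, 1970, Thm 10.9).

By (c), the continuous function $\psi(h)-\frac12h^\top Ah$ has zero second differences and is therefore affine. Since $\psi\ge0=\psi(0)$, it vanishes. Fact (C) now gives

$$s=s_t+rAh+o(r),\tag{6}$$

uniformly over bounded $h$ and over all ways of breaking ties.

*Step 2. Near-tied items are evenly spread.* Fix $M>0$ and let $Q=\{h:h_R=0,\ \|h\|_\infty<M\}$. For large $t$ we have $\beta_t(Q)\subset\mathcal U$.

Fix a pair $e=ij$ with $i<j$. For an item with $v_i>0$, define the lead of $i$ over $k$ by

$$\ell_k(v)=r^{-1}\log\frac{\beta_{t,i}v_i}{\beta_{t,k}v_k}\in(-\infty,\infty].$$

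Call $v$ a *candidate* for $e$ if $\ell_j(v)<\infty$ and $\ell_k(v)\ge2M$ for all $k\ne i,j$. If $h\in Q$ and $h_j-h_i=\ell_j(v)$, then the highest bidders for this candidate at $\beta_t(h)$ are exactly $i$ and $j$.

Let $\nu_{t,e}$ be the measure on $\mathbb R$ to which each candidate contributes mass

$$m_e(v)=r^{-1}\mu_t(\{v\})\,\beta_{t,i}v_i$$

at the point $\ell_j(v)$. Take $h_i=0$ and $h_k=2M$ for $k\neq i,j$, and let $i$ win her ties. When $h_j$ rises from $c$ to $c'$, her spending falls by exactly $r\,\nu_{t,e}([c,c'))$. By (6), $\nu_{t,e}([c,c'))\to w_e(c'-c)$. Hence

$$\nu_{t,e}\to w_e\cdot\text{Lebesgue measure, vaguely.}\tag{7}$$

*Step 3. The cells.* Fix an $R$-forest $F$. On $\{h:h_R=0\}$ use the coordinates $c_e=h_j-h_i$ for $e=ij\in F$ and $z_C=h_{\min C}$ for free $C$. This change of coordinates and its inverse $h(c,z)$ have integer coefficients, so they preserve volume.

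Choose a candidate $v^e$ for each $e\in F$, and let $c_e$ be its lead. Let $Z$ be the set of $z$ such that $h(c,z)\in Q$ and no other item is tied at $\beta=\beta_t(h(c,z))$.

A further tie within one component, or between two rooted components, would complete a closed chain, contrary to (a). Any other further tie confines $z$ to one of finitely many hyperplanes. So $Z$ is open and has full measure in $\{z:h(c,z)\in Q\}$.

For $(z,\lambda)\in Z\times(0,1)^F$, split each $v^e$ according to $\lambda_e$ and give every other item to its highest bidder. Let $u$ be the resulting utilities, and define

$$\Xi_i(z,\lambda)=\frac{\beta_i^*}r\Big(\frac{b_i}{\beta_i}-u_i\Big),\qquad i\in S.$$

Suppose $X_S=\Xi(z,\lambda)$ and $\|X_R\|_\infty\le M$. The tilted optimality equations on $S$ hold by construction. In FPPE, (b) and (6) show that for large $t$ we have $\beta_i<1$ on $S$ and positive tilted leftovers on $R$. So $\beta$ is the tilted equilibrium. It is simple, with unpaced set $R$, tie graph $F$ and shares $\lambda$.

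By strict convexity, $X_S$ determines $\beta$. It therefore determines the tied items, the forest, $z$ and $\lambda$. Thus each map $\Xi$ is injective, and different choices of forest or candidates have disjoint images. Since $s_{t,i}=b_i$ on $S$, (6) also gives, uniformly,

$$\Xi=-K_{SS}h_S+o(1).\tag{8}$$

*Step 4. The volume of a cell.* The winners of untied items are locally constant on $Z$. Put $E=\operatorname{Diag}(\beta_i^*/\beta_i)$, which tends to $I$ uniformly. Restricted to the rows in $S$, the Jacobian of $\Xi$ has columns

$$\frac{\partial\Xi}{\partial z_C}=-ED1_C,\qquad\frac{\partial\Xi}{\partial\lambda_e}=-e^{rh_i}m_e(v^e)\,E(e_i-e_j).$$

This matrix is block diagonal over the components of $F$. Remove $E$ and the scalar factors. A rooted component then contributes the incidence matrix of a tree with one row deleted, which has determinant $\pm1$.

In a free component $C$, add all the other rows to one row. The incidence entries of that row cancel and $b(C)$ remains, so the block has determinant $\pm b(C)$. Therefore, uniformly,

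$$|\det\nabla\Xi|=(1+o(1))\prod_{C\text{ free}}b(C)\prod_{e\in F}m_e(v^e).\tag{9}$$

*Step 5. Summing the cells.* Let $\varphi$ be the standard normal density on $\mathbb R^S$ and let $q_M=\mathbb P(\|X_R\|_\infty\le M)$. Change variables using (8) and (9), and sum over the candidates. Uniformly over Borel sets $\Lambda\subseteq(0,1)^F$,

$$\begin{aligned}&\mathbb P\big(\tilde\beta\in\beta_t(Q),\ \text{simple},\ \tilde T=F,\ \tilde\lambda\in\Lambda\big)\\&\quad\ge(1-o(1))\,q_M\,|\Lambda|\prod_{C\text{ free}}b(C)\iint 1_Q(h)\,\varphi(K_{SS}h_S)\,dz\prod_{e\in F}\nu_{t,e}(dc_e),\end{aligned}$$

where $h=h(c,z)$. The integrand is nonnegative and lower semicontinuous. By (7), the limit inferior of the integral is at least

$$\prod_{e\in F}w_e\int_Q\varphi(K_{SS}h_S)\,dh_S .$$

As $M\to\infty$, the last integral tends to $1/\det K_{SS}$ and $q_M\to1$. Given $\varepsilon>0$, we can thus choose $M$ so that, for large $t$, the probability above is at least $(1-\varepsilon)\pi_R(F)|\Lambda|$ for all $F$ and $\Lambda$.

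Since $\Pi_R$ has total mass one, all remaining outcomes together have probability at most $\varepsilon$. Every assertion follows. ∎

### B.2 Sampled Markets Satisfy the Hypotheses

Fix $B$ and put $r=t^{-2/3}$. Market $a=0$ is the observed market, with $P_t^0=P_t$. Markets $a=1,\dots,B$ use resamples $P_t^a$ with independent multinomial weights $W^a_\tau$. These replicates are either all ordinary or all uncapped.

**Lemma 1.** *Almost surely, none of these markets has a closed chain.*

*Proof.* Fix $i\ne j$ and $c>0$. Suppose $v_i/v_j=c$ and $v$ is tied between $i$ and $j$ at some $\beta\in\mathcal U$. Raising $\beta_i$ and $\beta_j$ by the same small factor makes them the only highest bidders. So $v$ is tied at some point of a fixed countable dense subset of $\mathcal U\cap\{\beta_j=c\beta_i\}$. Such items form a $P$-null set.

A closed chain satisfies $\prod_lv^l_{i_{l-1}}/v^l_{i_l}=1$. Given the other draws, this puts $v^1$ in one such null set. A union bound over draws and buyers proves the claim for the sample. Resampling creates no new items, and the extra items in (3) are never tied. ∎

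The next lemma repeats the known limit of the multipliers, by the convexity argument of Pollard (1991), because we also need the leftovers. Let $G^0=G$ and $G^a=G+G'^a$, where the $G'^a$ are independent copies of $G$.

**Lemma 2.** *For the observed market and ordinary replicates, jointly in $a$,*

$$\big(\sqrt t(\beta^a-\beta^*),R^a\big)\overset d\to\big(\Gamma(G^a),\mathcal R(G^a)\big),$$

*and (b) holds in probability. For uncapped replicates, $\beta^a-\beta^*=O_p(t^{-1/2})$.*

*Proof.* Put $G_t^a=\sqrt t(P_t^a-P)\nabla f(\cdot,\beta^*)$. The central limit theorem and its bootstrap version (Bickel & Freedman, 1981) give $(G_t^a)_a\overset d\to(G^a)_a$.

The covariance $\Sigma$ is nonsingular. Indeed, $x^\top\nabla f(v,\beta^*)$ equals $x_iv_i$ where $i$ wins, so by NS it is almost surely constant only if $x=0$.

Recall that $\nabla H(\beta^*)=-\delta^*$, and define the convex function

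$$\phi_t^a(x)=t\big[H_{P_t^a}(\beta^*+x/\sqrt t)-H_{P_t^a}(\beta^*)\big]+\sqrt t\,x^\top\delta^* .$$

For fixed $x$, the function $q_t=\sqrt t[f(\cdot,\beta^*+x/\sqrt t)-f(\cdot,\beta^*)]-x^\top\nabla f(\cdot,\beta^*)$ is bounded and tends to zero almost surely. The second moment of $\sqrt t(P_t^a-P)q_t$ is at most $2Pq_t^2\to0$. By SMO,

$$\phi_t^a(x)=x^\top G_t^a+\tfrac12x^\top\mathcal Hx+o_p(1).$$

Fact (C) makes this locally uniform and extends it to subgradients.

Drop the index $a$, and let $x_t=\sqrt t(\beta^a-\beta^*)$ and $d_t=\sqrt t(\delta^a-\delta^*)$. Feasibility gives $x_t^\top\delta^*\le0$, so optimality gives $\phi_t(x_t)\le0$. By convexity, $x_t=O_p(1)$. By (1), $-d_t\in\partial\phi_t(x_t)$, and hence $d_t=-G_t^a-\mathcal Hx_t+o_p(1)$.

Any subsequential joint limit $(G^a,x,d)$ thus satisfies $d=-G^a-\mathcal Hx$ and

$$d_i=0\ \text{ off }I_=,\qquad x_i=0\ \text{ on }I_{=>},\qquad x_i\le0\le d_i,\ \ x_id_i=0\ \text{ on }I_{==}.$$

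These are the optimality conditions for $\Gamma$, so $x=\Gamma(G^a)$.

Suppose $x_i=d_i=0$ for some $i\in I_{==}$. The vector $x$ vanishes off $S'=\{j:d_j=0\}$, so $x_{S'}=-\mathcal H_{S'S'}^{-1}G^a_{S'}$ has a zero coordinate. This has probability zero, because $G^a$ is nondegenerate and there are finitely many sets $S'$.

Hence, for $i\in I_{==}$, the variable $\sqrt t\max(1-\beta_i^a,\delta_i^a)$ has an almost surely positive limit in distribution. For every other buyer in FPPE, $\max(1-\beta_i^a,\delta_i^a)$ tends to a positive constant. Since $r\sqrt t\to0$, this proves (b).

A degenerate buyer belongs to $R^a$ exactly when $x_{t,i}+d_{t,i}\ge0$, and the limit of this sum is almost surely nonzero. The other buyers have their limiting status with probability tending to one. So $R^a$ converges as claimed.

For an uncapped replicate, the rescaled objective is $\phi_t^a(x)+\sqrt t\,x^\top(\delta^\gamma-\delta^*)$. The added coefficient is $O_p(1)$, so the minimizer is $O_p(1)$ by convexity. ∎

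**Lemma 3.** *In each market, (c) holds in probability, uniformly over bounded $h$ and $h'$.*

*Proof.* Write $p_y(v)=f(v,e^y)$ and $\Delta_{y,h'}=r^{-2}(p_{y+rh'}+p_{y-rh'}-2p_y)$. Consider $\|y-\log\beta^*\|\le t^{-1/3}$ and $\|h'\|\le M$. By SMO, uniformly,

$$P\Delta_{y,h'}\to h'^\top Ah',\qquad A=K-\operatorname{Diag}(\delta^*).$$

The function $p_y$ is convex and locally Lipschitz in $y$, uniformly in $v$. So $0\le\Delta_{y,h'}\le O(1/r)$, and its variance is $O(1/r)$. For $\varepsilon\le1$, Bernstein's inequality gives

$$\mathbb P\big(|(P_t-P)\Delta_{y,h'}|>\varepsilon\big)\le2\exp(-c_M\varepsilon^2tr),\qquad tr=t^{1/3}.$$

Since $\Delta_{y,h'}$ is $O(r^{-2})$-Lipschitz in $(y,h')$, a union bound over a net of mesh $r^3$ makes the convergence uniform. Given the data, the same argument applies to $(P_t^a-P_t)\Delta_{y,h'}$, because $P_t\Delta_{y,h'}$ is uniformly bounded with probability tending to one.

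By Lemma 2, the points $\log\beta^a+rh$ with $h$ bounded lie in the range considered, with probability tending to one. In the observed and ordinary markets we also have $R^a\supseteq I_{=>}$ with probability tending to one, so $A$ has the required form. In an uncapped replicate, the extra items contribute $\sum_i\delta_i^\gamma e^{y_i}$, which changes $A$ to $K$. ∎

### B.3 Removing the Tilt

**Proposition 2.** *Fix $B$.*

1. *The observed market and the ordinary replicates are simple with probability tending to one. Their pairs $(T^a,\lambda^a)$ converge jointly with the quantities in Lemma 2. Given $(G^a)_a$, the limits are independent with laws $\Pi_{\mathcal R(G^a)}$.*
2. *The tie graphs of $B$ uncapped replicates converge jointly to independent draws from $\pi_\emptyset$.*

*Proof.* *Step 1. The claims hold for tilted markets.* Tilt each market $a$ by an independent standard normal vector $X^a$. In part 2, leave the observed market untilted by setting $X^0=0$.

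By Lemmas 1–3, every subsequence has a further subsequence along which the hypotheses of Proposition 1 hold almost surely. The unpaced set may vary along it, but takes finitely many values, and we apply the proposition to each value separately.

So, given the data and weights, the law of $(\tilde T^a,\tilde\lambda^a)$ is within $o_p(1)$ of $\Pi_{R^a}$ in total variation. These pairs are conditionally independent. Also $\tilde R^a=R^a$ with probability tending to one, and $\sqrt t(\tilde\beta^a-\beta^a)=o_p(1)$. Together with Lemma 2, this proves both claims for the tilted markets.

*Step 2. The tilt shifts a sum of many items.* Call $(\beta^a,R^a,T^a,\lambda^a)$ the outcome of market $a$, and replace it by a fixed symbol if the market has no simple equilibrium in $\mathcal U$. By convexity, the outcome depends only on the behaviour of the market on $\mathcal U$.

There the items in $\Theta_i$ are never tied. They enter only through the term $\beta_iV_i^a$, where

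$$V_i^a=\frac1t\sum_\tau W_\tau^a\,v_i^\tau\,1\{v^\tau\in\Theta_i\},\qquad W^0_\tau=1 .$$

Tilting therefore amounts to replacing $V_i^a$ by $V_i^a+rX_i^a/\beta_i^*$.

Let group $(i,0)$ consist of the draws in $\Theta_i$ that appear in no resample. For $a\ge1$, let group $(i,a)$ consist of those that appear once in resample $a$ and in no other. By Chebyshev's inequality, each group has $(e^{-B}P(\Theta_i)+o_p(1))\,t$ members. Let $Y_{i,a}$ be the sum of $v_i^\tau$ over group $(i,a)$.

Let $\mathcal F$ be generated by the weights, the group memberships and all draws outside the groups. Up to $\mathcal F$-measurable additive terms,

$$tV_i^0=\sum_{a=0}^BY_{i,a},\qquad tV_i^a=Y_{i,a}\quad(a\ge1).$$

This is a fixed invertible linear map. So the joint outcome is a function of $\mathcal F$ and $Y$. The tilted joint outcome is the same function evaluated at $Y+t^{1/3}\zeta$, where $\zeta$ is a fixed linear function of the tilts.

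In part 2 this remains true outside the event $\{\beta^\gamma\notin\mathcal U\}$, whose probability vanishes. There $\delta^\gamma$ is a function of $\mathcal F$ and $V^0$, and the shift leaves $V^0$ unchanged.

*Step 3. The shift is negligible.* Prokhorov's theorem (1952) states that standardized i.i.d. sums converge to the normal law in total variation if the summands have finite variance and a nonzero absolutely continuous part.

Given $\mathcal F$, the $Y_{i,a}$ are independent sums of this kind. So $Y$ is within $o_p(1)$ in total variation of a vector of independent normal variables with standard deviations of order $\sqrt t$. For fixed $\zeta$, a shift by $t^{1/3}\zeta$ changes that law by $o_p(1)$.

The tilts are independent of $(\mathcal F,Y)$. Integrating over $\zeta$ and $\mathcal F$ shows that the tilted and untilted joint outcomes are within $o(1)$ in total variation. Step 1 completes the proof. ∎

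### B.4 Proof of Theorems 1, 2 and 3

Theorems 1 and 2 are the case $B=0$ of Proposition 2.

For Theorem 3, take two ordinary replicates and put $\xi^a=1\{R^a=R\}\big(1\{T^a=F\}-\pi_R(F)\big)$. They are i.i.d. given the data, so

$$\mathbb E\big[(\mathbb E^*\xi^1)^2\big]=\mathbb E[\xi^1\xi^2].$$

By Proposition 2, the limits of $\xi^1$ and $\xi^2$ are independent with mean zero given $(G^a)_a$. So the right side tends to zero. Without degenerate buyers, $R^b=I_=$ with probability tending to one, which gives the last assertion. ∎

### B.5 Proof of Corollary 1

The limit law of $T^\gamma$ is $\pi_R$ with $R=I_=$. Multiplying every $w_{ij}$ by $z$ in App A.2 gives

$$\sum_F\pi_R(F)z^{|F|}=\frac{\det(D_{SS}+zL_{SS})}{\det K_{SS}}=\prod_k\frac{1+z(\kappa_k-1)}{\kappa_k}.$$

Each $\kappa_k\ge1$ because $L\succeq0$, so this proves part 1. Likewise, the probability of the edge $ij$ is $w_{ij}\,\partial\log\det K_{SS}/\partial w_{ij}$, which proves part 2.

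With probability tending to one, the observed equilibrium is simple and each unpaced buyer has a positive leftover. For $b'$ near $b$, multiply the multipliers in each free component $C$ by $b'(C)/b(C)$ and keep the others fixed. All ties and winners persist, and $C$ now spends $b'(C)$ in total.

Adjust the shares leaf by leaf so that each buyer outside $R^\gamma$ spends $b'_i$. For $b'$ close to $b$, the shares stay in $(0,1)$, the multipliers stay feasible and the leftovers stay positive. So (1) holds, and differentiation gives $\partial\log\beta^\gamma/\partial b=J_{R^\gamma}(T^\gamma)$.

This matrix is bounded, so its mean tends to $K_S^\dagger$ by (4). In the limit market, the implicit function theorem applied to $\nabla_SH=0$ gives $K_{SS}\,d\log\beta^*_S=db_S$, while the unpaced multipliers stay at one. ∎

### B.6 Proof of Theorem 4

Write $J^a=J_\emptyset(T^a)$ and let $\bar J$ be their average. The $J^a$ are bounded and exchangeable. In the Frobenius norm,

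$$\mathbb E\|\bar J-K^{-1}\|^2\le O(1/B)+\big|\mathbb E\langle J^1-K^{-1},\,J^2-K^{-1}\rangle\big|.$$

The last term does not depend on $B$, and tends to zero by Proposition 2 and (4). Since $\beta^\gamma\overset p\to\beta^*$ and $\mathcal H^{-1}=\operatorname{Diag}(\beta^*)K^{-1}\operatorname{Diag}(\beta^*)$, part 1 follows.

For fixed $B$, the norm in part 2 converges in distribution to $\|B^{-1}\sum_aN_a-I\|_{\rm op}$. Here $N_a=K^{1/2}J_\emptyset(F_a)K^{1/2}$, and the $F_a$ are i.i.d. with law $\pi_\emptyset$. By (4), $\mathbb EN_a=I$. The matrix $D^{1/2}J_\emptyset(F_a)D^{1/2}$ is an orthogonal projection, so

$$0\preceq N_a\preceq K^{1/2}D^{-1}K^{1/2}\preceq\kappa I .$$

For independent $n\times n$ matrices with mean $I$ and $0\preceq N_a\preceq\kappa I$, the matrix Chernoff inequality (Tropp, 2012, Thm 1.1) bounds the probability that their average is at least $\varepsilon$ from $I$ by $2n\exp(-\varepsilon^2B/(3\kappa))$. The portmanteau theorem for the closed set $[\varepsilon,\infty)$ gives part 2. ∎
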